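# DELAYED LMS FILTERING WITH INDEPENDENT DATA: THE FASTEST POSSIBLE MEAN SQUARE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The delayed LMS (DLMS) algorithm applies each correction $d$ samples late. With independent, identically distributed (i.i.d.) data vectors, the mean of its coefficients cannot converge with a ratio below $d/(d+1)$.

This work finds the corresponding limit for the mean square, under the same assumption. For $N\ge2$ taps and any $d\ge1$ we give an explicit lower bound on the convergence ratio. It holds for every input distribution and every i.i.d. update direction, subject to a moment condition. Plain DLMS with white binary input attains it, and its time constant lies between $N-1+d/2$ and $N+d$. We also show that if the Wiener residual has zero mean given the input, the excess mean square error of a convergent DLMS filter is eventually monotone from almost every initial point. An example shows that this condition on the residual cannot be dropped.

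## 1. INTRODUCTION

Pipelined hardware and decision directed receivers deliver the error of an adaptive filter several samples after it is needed. Haimi-Cohen, Herzberg and Be'ery [1] studied the effect of this delay for i.i.d. data vectors. Let $\mu$ be the step size and $m_1\ge\dots\ge m_N$ the eigenvalues of the input correlation matrix. They showed that the $i$-th mode of the coefficients mean converges fastest when $\mu m_i$ equals
$$T_1=d^d/(d+1)^{d+1}.$$
Its ratio is then $d/(d+1)$, and for larger steps it oscillates.

For the excess mean square error (EMSE) they considered Gaussian and white binary (WB) inputs, with an approximation meant for $\mu m_1\ll T_1$. It gave $2\mu m_1<T_1$ as a sufficient condition for non-oscillatory convergence. Read qualitatively, it also suggested that the EMSE converges fastest near that point, again with ratio $d/(d+1)$, and oscillates beyond it.

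This work determines how far these statements on the EMSE can be improved. Section 2 describes a class of algorithms which contains DLMS and many of its variants. Section 3 evaluates the weighted energy of the mean response. Section 4 finds the best mean square convergence ratio in the whole class. Section 5 deals with oscillations, and Section 6 draws conclusions for design.

The condition for convergence of the mean is due to Kabal [2], and an approximate mean square analysis appears in [3]. Khan [4] recently gave closed forms for the steady state EMSE and the step size bound with white Gaussian input. Bounds of the right order for delayed gradient methods are proved in [5]. Without delay, the lower bound $1-1/N$ for random rank one projections appears in [6]. We know of no earlier exact optimum for $d\ge1$. The reduction to a renewal equation, from which we start, is standard [7]–[9].

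## 2. PROBLEM FORMULATION

Throughout, $N\ge2$, $d\ge1$ and all signals are real. We consider the algorithms
$$r(t)=g(t)-x(t)^Tw(t),\qquad w(t+1)=w(t)+a(t-d)\,r(t-d),\tag{1}$$
started from a deterministic $w(-d)=\dots=w(0)$. Here $x(t)\in\mathbb R^N$ is the input, $g(t)$ the desired signal and $a(t)\in\mathbb R^N$ the update direction. The triples $(x(t),g(t),a(t))$, $t\ge-d$, are assumed i.i.d., with $E\{\|a\|^2\|x\|^2\}<\infty$.

DLMS is the case $a=\mu x$ with $\mu>0$, and we then write $R=E\{xx^T\}$. The class also contains normalized DLMS, sign-regressor DLMS, random partial updates, and $a=Mx$ for any matrix $M$, symmetric or not. A WB input has independent entries, each uniform on $\{-1,1\}$.

Let $A_t=a(t-d)x(t-d)^T$. If two runs on the same data differ initially by $u$, they differ at time $t$ by $U(t)u$, where
$$U(t+1)=U(t)-A_tU(t-d),\qquad U(-d)=\dots=U(0)=I.\tag{2}$$
Put $O(t)=E\{U(t)U(t)^T\}$. The *mean square convergence ratio* is
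$$\Lambda=\limsup_{t\to\infty}\,[\operatorname{tr}O(t)]^{1/t}.\tag{3}$$
The algorithm is called *convergent* if $\Lambda<1$. Section 5 relates $\Lambda$ to the EMSE.

For complex $\sigma$ let $h_\sigma(k)=0$ for $k<0$, $h_\sigma(0)=1$, and
$$h_\sigma(k+1)=h_\sigma(k)-\sigma h_\sigma(k-d),\qquad k\ge0.$$
Let $S=E\{A_t\}$, and let $H(k)$ be the polynomial $h_\sigma(k)$ evaluated at $\sigma=S$. Variation of constants gives
$$U(t)=H(t+d)-\sum_{j=0}^{t-1}H(t-1-j)(A_j-S)U(j-d).$$
The terms are uncorrelated, because $A_j-S$ is centered and independent of the past. With $\mathcal C(X)=E\{(A_0-S)X(A_0-S)^T\}$ we obtain the exact equation
$$O(t)=H(t+d)H(t+d)^T+\sum_{j=0}^{t-1}H(t-1-j)\,\mathcal C(O(j-d))\,H(t-1-j)^T.\tag{4}$$

## 3. ENERGY OF THE MEAN RESPONSE

Fix $0<\lambda<1$. Call $\sigma\in\mathbb C$ *$\lambda$-admissible* if all roots of $z^d(1-z)=\sigma$ satisfy $|z|<\sqrt\lambda$. Since
$$\sum_kh_\sigma(k)v^k=\frac1{1-v+\sigma v^{d+1}},$$
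this is equivalent to $\sum_k\lambda^{-k}|h_\sigma(k)|^2<\infty$. Define
$$G_\lambda(\sigma,\sigma')=\sum_{k\ge0}\lambda^{-k-d-1}h_\sigma(k)h_{\sigma'}(k),\qquad \varphi_\lambda(\sigma)=|\sigma|^2G_\lambda(\sigma,\bar\sigma).\tag{5}$$
Complex values are needed because $S$ need not be symmetric.

To evaluate these sums put $\kappa=(1-\sqrt\lambda)/(1+\sqrt\lambda)$ and $\gamma=(2d+1)\kappa$. For $0<\xi<\pi/2$ let
$$\theta=2\arctan(\kappa\tan\xi),\qquad \eta=\xi-(d+\tfrac12)\theta,\qquad s=\lambda^{d/2}(1-\sqrt\lambda)\,\frac{\cos(\theta/2)}{\cos\xi}.\tag{6}$$
We have $\eta'(\xi)=1-\gamma/(\cos^2\xi+\kappa^2\sin^2\xi)$. Thus $\eta$ is strictly concave, and
$$\xi-\gamma\tan\xi\le\eta\le(1-\gamma)\xi.\tag{7}$$
The set $\{\eta>0\}$ is an interval starting at $0$. It is nonempty exactly when $\gamma<1$, that is, when $\sqrt\lambda>d/(d+1)$. Let
$$F(\lambda)=\max_{\eta(\xi)>0}\ \sin2\xi\,\tan\frac{\eta(\xi)}2,\tag{8}$$
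with $F=0$ if the interval is empty. Then $F$ is continuous and nondecreasing. The maximizer is unique, because $\log\sin2\xi$ is strictly concave and $\log\tan(\eta/2)$ is concave and increasing in $\eta\in(0,\pi/2)$.

**Lemma 1:** Let $0<\lambda<1$.

(a) A positive $\sigma$ is admissible if and only if $\sigma=s(\xi)$ with $\eta(\xi)>0$. If a complex $\sigma$ is admissible, so is $|\sigma|$.

(b) If $\sigma,\sigma'$ are admissible and $\sigma\sigma'=s(\xi)^2$, then
$$\sigma\sigma'G_\lambda(\sigma,\sigma')=\frac{1-\lambda}{2\sqrt\lambda\,\sin2\xi}\cdot\frac{\sin\eta}{(\sigma+\sigma')/(2s)-\cos\eta}.\tag{9}$$

(c) $G_\lambda(\sigma,\sigma')>0$ for all positive admissible $\sigma,\sigma'$.

(d) Every admissible $\sigma\in\mathbb C$ satisfies
$$\varphi_\lambda(\sigma)\ge\frac{1-\lambda}{2\sqrt\lambda\,F(\lambda)}.\tag{10}$$
Equality holds exactly when $\sigma=s(\xi)$ at the maximizer in (8).

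*Proof.* Put $c=\lambda^{-1/2}$, $b=\sigma c^{d+1}$ and $q(z)=z^d(c-z)$. Admissibility means that all $d+1$ zeros of $b-q$ lie in the open unit disc. From
$$(c-e^{i\theta})e^{-i\theta/2}=(c-1)\cos(\theta/2)\,(1-i\tan\xi)$$
we get
$$q(e^{\pm i\theta})=\beta e^{\mp i\eta},\qquad \beta=s\,c^{d+1}=|c-e^{i\theta}|.\tag{11}$$
As $\xi$ increases, $\beta$ increases from $c-1$ to $c+1$.

(a) Suppose $\sigma$ is admissible. Then $|b|<1$, since $|b|$ is the modulus of the product of the zeros. Also $|b|>c-1$: for $|b|<c-1$ Rouché's theorem puts only $d$ zeros in the disc, and the admissible set is open. So $|b|=\beta$ for a unique $\xi$.

Now take any $b$ of modulus $\beta$ other than $\beta e^{\pm i\eta}$, so that $b-q$ has no zero on the unit circle. On the arc $|\arg z|\le\theta$ the function $1-q/b$ has positive real part. On the complementary arc the same is true of $1-b/q$, and $\arg q$ grows there by $2\pi d+2\eta$. At the common endpoints the two functions are conjugate. Hence $\arg(b-q)$ grows around the circle by
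$$2\pi d+2\eta+2(\alpha_+-\alpha_-),\qquad \alpha_\pm=\arg\big(1-q(e^{\pm i\theta})/b\big)\in(-\tfrac\pi2,\tfrac\pi2).$$
This can equal $2\pi(d+1)$ only if $\eta>0$. Conversely, if $b=\beta$ and $\eta>0$, then $\alpha_\pm=\pm(\pi-\eta)/2$ and it does equal $2\pi(d+1)$.

(b) Put $b'=\sigma'c^{d+1}$, so that $bb'=\beta^2$. Parseval's formula gives
$$\sigma\sigma'G_\lambda(\sigma,\sigma')=\frac{\beta^2}{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{[b-q(e^{i\omega})][b'-q(e^{-i\omega})]}.$$
On $|z|\ge1$ write $f(z)=b/(b-q(z))=\sum_{n\ge1}f_nz^{-n}$, where $f_n$ decays geometrically. Define $\tilde f$ likewise from $b'$. Since $bb'-|q(e^{i\omega})|^2=2c(\cos\omega-\cos\theta)$, the integrand equals
$$\frac{f(e^{i\omega})+\tilde f(e^{-i\omega})-1}{2c(\cos\omega-\cos\theta)}.$$
We integrate term by term, using Glauert's classical formula
$$\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\frac{e^{\pm in\omega}\,d\omega}{\cos\omega-\cos\theta}=\frac{\sin n\theta}{\sin\theta},\qquad n\ge0.$$
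The result is $\beta^2(2c\sin\theta)^{-1}\sum_n(f_n+\tilde f_n)\sin n\theta$. By (11),
$$\sum_nf_n\sin n\theta=\frac{f(e^{-i\theta})-f(e^{i\theta})}{2i}=\frac{\sin\eta}{(b+b')/\beta-2\cos\eta},$$
and $\tilde f$ gives the same value. Finally, (6) yields $\beta^2/(2c\sin\theta)=(1-\lambda)/(2\sqrt\lambda\sin2\xi)$.

(c) By (a), the positive admissible numbers form an interval. So $\sqrt{\sigma\sigma'}=s(\xi)$ with $0<\eta<\pi/2$. Since $\sigma+\sigma'\ge2s$, the right side of (9) is positive.

(d) Apply (9) with $\sigma'=\bar\sigma$ and $s=|\sigma|$. The left side is positive, and $\sin\eta>0$ by (a). Hence the last denominator, $\operatorname{Re}\sigma/|\sigma|-\cos\eta$, is positive. It is at most $1-\cos\eta$, with equality only for $\sigma>0$. Now use $\sin\eta/(1-\cos\eta)=\cot(\eta/2)$. ∎

The real case of (a) is a form of the stability criterion of Kuruklis [10]. For $\sigma=\sigma'$, (9) is a discrete counterpart of the variance formula of Küchler and Mensch [11], and its unweighted version underlies [4]. Parts (c) and (d) are what allow us to treat arbitrary distributions.

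## 4. FASTEST MEAN SQUARE CONVERGENCE

When all eigenvalues of $S$ are $\lambda$-admissible, let
$$K_\lambda(X)=\sum_{k\ge0}\lambda^{-k-d-1}H(k)\,\mathcal C(X)\,H(k)^T,\qquad Y=\sum_{k\ge0}\lambda^{-k}H(k)H(k)^T.$$
The map $K_\lambda$ acts on symmetric matrices and preserves positive semidefiniteness. We write $\rho$ for the spectral radius. Summing (4) with the weights $\lambda^{-t-d}$, $t\ge-d$, gives two facts.

**(I)** If $\Lambda<\lambda<1$, then $X=\sum_t\lambda^{-t-d}O(t)$ is finite and dominates the series $Y$. So the eigenvalues of $S$ are admissible. Moreover $X=Y+K_\lambda(X)$ with $Y\succeq I$. In particular $X\succ0$, $K_\lambda(X)\prec X$ and $\rho(K_\lambda)<1$.

**(II)** If the eigenvalues of $S$ are admissible and $\rho(K_\lambda)<1$, then iterating (4) gives $X=\sum_nK_\lambda^n(Y)<\infty$. Hence $\Lambda\le\lambda$.

Define $\lambda^*=\lambda^*(N,d)$ as the root in $(0,1)$ of
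$$(N-1)\,\frac{1-\lambda}{2\sqrt\lambda}=F(\lambda).\tag{12}$$
The left side decreases from $\infty$ to $0$, so the root exists, is unique and exceeds $(d/(d+1))^2$. Let $\sigma^*$ be the value of $s(\xi)$ at the maximizer in (8), for $\lambda=\lambda^*$.

**Theorem 1:** Every algorithm of Section 2 satisfies $\Lambda\ge\lambda^*(N,d)$. For DLMS, equality holds if and only if $\mu R=\sigma^*I$ and $\|x\|$ is almost surely constant. In particular, it holds for WB input with $\mu=\sigma^*$.

*Proof.* We may assume $\Lambda<1$. Take $\Lambda<\lambda<1$ and let $X$ be as in (I). Replace $A_t$ by $X^{-1/2}A_tX^{1/2}$. This preserves its rank and the eigenvalues $\sigma_1,\dots,\sigma_N$ of $S$, and it turns (I) into $K_\lambda(I)\prec I$. Put $P=\sum_k\lambda^{-k-d-1}H(k)^TH(k)$. Taking traces,
$$N>\operatorname{tr}\{P\,\mathcal C(I)\}=E\|P^{1/2}A_0\|_F^2-\|P^{1/2}S\|_F^2.$$

The matrix $P^{1/2}A_0$ has rank at most one, so its Frobenius norm equals its nuclear norm. Let $s_1,\dots,s_N$ be the singular values of $P^{1/2}S$. Jensen's inequality for the nuclear norm, followed by the inequality of arithmetic and geometric means, gives
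$$N>\Big(\sum_is_i\Big)^2-\sum_is_i^2=\sum_{i\ne j}s_is_j\ge N(N-1)\big[(\det S)^2\det P\big]^{1/N}.\tag{13}$$

To bound $\det P$, pass to a unitary basis in which $S$ is upper triangular. Each $H(k)$ is then upper triangular, with diagonal entries $h_{\sigma_i}(k)$. The matrix $P$ becomes the Gram matrix of the sequences
$$y_i=\big(\lambda^{-(k+d+1)/2}H(k)e_i\big)_{k\ge0}\in\ell^2(\mathbb C^N).$$
For $j<i$, the $i$-th coordinate of $y_j$ vanishes for every $k$. So the squared distance of $y_i$ from the span of $y_1,\dots,y_{i-1}$ is at least $G_\lambda(\sigma_i,\bar\sigma_i)$. A Gram determinant is the product of these squared distances. Thus (13) implies
$$(N-1)\Big[\prod_{i=1}^N\varphi_\lambda(\sigma_i)\Big]^{1/N}<1\qquad\text{whenever }\Lambda<\lambda<1.\tag{14}$$
By (10), the left side of (12) is then smaller than $F(\lambda)$, so $\lambda>\lambda^*$. Letting $\lambda\downarrow\Lambda$ proves the bound.

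We return to the original coordinates and consider DLMS. Suppose $\mu R=\sigma^*I$ and $\|x\|$ is constant. Then $\mu\|x\|^2=N\sigma^*$, so $\mathcal C(I)=(N-1)\sigma^{*2}I$ and
$$K_\lambda(I)=(N-1)\varphi_\lambda(\sigma^*)\,I.$$
The scalar factor equals $1$ at $\lambda^*$ and decreases strictly in $\lambda$. By (II), $\Lambda\le\lambda^*$.

Conversely, suppose $\Lambda=\lambda^*$. Let $\lambda\downarrow\lambda^*$ in (14). By monotone convergence, every $\varphi_{\lambda^*}(\sigma_i)$ is finite and their geometric mean is at most $1/(N-1)$. Lemma 1(d) then forces $\sigma_i=\sigma^*$ for all $i$. As $S=\mu R$ is symmetric, $S=\sigma^*I$.

Now $K_\lambda=\sigma^{*-2}\varphi_\lambda(\sigma^*)\,\mathcal C$, so (I) gives $\rho(\mathcal C)\le(N-1)\sigma^{*2}$. Since $A_0$ is symmetric, $\mathcal C$ is self-adjoint for the trace inner product. Therefore
$$\rho(\mathcal C)\ge\operatorname{tr}\mathcal C(I)/N=\mu^2E\|x\|^4/N-\sigma^{*2}.$$
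Together these give $E\|x\|^4\le(E\|x\|^2)^2$, so $\|x\|$ is constant. ∎

The size of the bound is best expressed by the time constant $\tau=-1/\log\lambda^*$.

**Theorem 2:**

(a) For all $N\ge2$ and $d\ge1$, $\;N-1+d/2<\tau<N+d$.

(b) As $d/N\to0$, $\;\tau=N+d-\tfrac12+O(d^2/N)$.

(c) As $N/d\to0$,
$$\tau=\frac d2+(1+o(1))\sqrt{\frac{(N-1)d}3},\qquad \frac{\sigma^*}{T_1}=1+(1+o(1))\sqrt{\frac{3(N-1)}{4d}}.$$

(d) If $d\to\infty$ and $N/d\to\ell\in(0,\infty)$, then $\tau/d\to1/(2\gamma_\ell)$, where $\gamma_\ell$ is the unique root in $(0,1)$ of
$$\ell\gamma=\max_{0<\xi<\pi/2}\ \sin2\xi\,\tan\frac{(\xi-\gamma\tan\xi)_+}2.$$

*Proof.* All quantities are taken at $\lambda^*$. Put $L=1/\tau$. Then $\kappa=\tanh(L/4)$, and (12) reads
$$(N-1)\sinh(L/2)=F.\tag{15}$$

(a) We have $\sin2\xi\tan(\xi/2)=2\cos\xi\,(1-\cos\xi)\le\frac12$. The upper bound in (7) and the convexity of $\tan$ give $F\le(1-\gamma)/2$. For $\gamma<\frac12$, the lower bound in (7) at $\xi=\pi/3$ and convexity give
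$$F\ge\tfrac{\sqrt3}2\tan\big(\tfrac\pi6-\tfrac{\sqrt3}2\gamma\big)\ge\tfrac12-\gamma.$$
Hence, for every $\gamma<1$,
$$1-2\gamma\le2(N-1)\sinh(L/2)\le1-\gamma.\tag{16}$$
As a function of $L$, $\gamma$ is concave, vanishes at $0$ and equals $1$ at $2\log(1+1/d)<2/d$. So $\gamma>dL/2$, and the right half of (16) gives $(N-1+d/2)L<1$.

In particular $L<1/(N-1)\le1$, so $2\sinh(L/2)\le L(1+L^2/20)$. Also $2\gamma\le(d+\frac12)L$. The left half of (16) now gives $\tau\le N-1+\frac1{20}+d+\frac12<N+d$.

(b) Here $\gamma=O(d/N)\to0$. The objective in (8) is at most $2\cos\xi(1-\cos\xi)$, while $F\ge\frac12-\gamma$. So the maximizer tends to $\pi/3$. Near that point $\eta=\xi-\gamma\tan\xi+O(\gamma^3)$, and the objective equals
$$2(1-\cos\xi)(\cos\xi-\gamma)+O(\gamma^2).$$
Thus $F=\frac12-\gamma+O(\gamma^2)$, and (15) becomes $1=(N+d-\frac12)L+O(d^2L^2)$.

(c) Put $\delta=1-\gamma$. By (a) and (15), $F=O(N/d)\to0$. By (7), $\eta\ge\delta\xi-\xi^3$ for $\xi\le1$. The choice $\xi^2=\delta/2$ shows that $\delta^2=O(F)$, so $\delta\to0$. Uniformly for $\xi\le1$,
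$$\eta=\delta\xi-\tfrac13\gamma(1-\kappa^2)\xi^3+O(\xi^5),$$
and $\kappa\to0$. By concavity, $\eta>0$ only for $\xi=O(\sqrt\delta)$. There the objective is $\delta\xi^2-\xi^4/3+o(\delta^2)$. Hence $F\sim3\delta^2/4$, and the maximizer has $\xi^2\sim3\delta/2$.

The left side of (15) is asymptotic to $(N-1)/d$, so $\delta\sim\sqrt{4(N-1)/(3d)}$. In particular $1/d=o(\delta)$, and
$$\tau=\frac{2d+1}{4\gamma}\,\big(1+O(d^{-2})\big)=\frac d2\,\big(1+\delta+o(\delta)\big).$$
Finally, $y=(d+1)(1-\sqrt{\lambda^*})$ equals $1+O(\delta)$. By (6),
$$\frac{\sigma^*}{T_1}=y\Big(1+\frac{1-y}d\Big)^d\,\frac{\cos(\theta/2)}{\cos\xi}=\big(1+O(\delta^2)\big)\big(1+\tfrac34\delta+o(\delta)\big).$$

(d) By (a), $\gamma$ stays in a compact subset of $(0,1)$. The left side of (15) is $\ell\gamma+o(1)$. Away from $\xi=\pi/2$, the difference $\eta-(\xi-\gamma\tan\xi)$ tends to $0$ uniformly. Near $\pi/2$ both objectives are at most $\sin2\xi$. So every limit point of $\gamma$ solves the stated equation. The root is unique because its right side is nonincreasing in $\gamma$. ∎

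The ratio $d/(d+1)$ corresponds to a time constant between $d$ and $d+\frac12$. By (a), no algorithm in the class reaches it once $N\ge(d+3)/2$. By (c), DLMS with WB input can converge almost twice as fast as that when $N\ll d$. For a long systolic array, $d=N$, a numerical solution of the equation in (d) gives $\tau\approx1.81N$.

Both parts of the i.i.d. assumption are needed in Theorem 1.

* If $a=x$ runs cyclically through the unit vectors from a random phase, and $N>d$, then $U(t)=0$ for $t\ge N$.
* A time varying step can break the bound, by the act-and-wait idea of [12]. With WB input, use $\mu=1/(N+d)$ for $d+1$ steps and $\mu=0$ for the next $d$. Each period multiplies $\operatorname{tr}O$ by
$$[1-\mu(d+1)]^2+\mu^2(d+1)(N-1)=\frac{N-1}{N+d}.$$
The resulting time constant is $o(d)$ as $N/d\to0$.

## 5. OSCILLATIONS OF THE EMSE

In this section $a=\mu x$, $R\succ0$ and $E\{g^2\}<\infty$. Let $w^*$ be the Wiener solution and $\zeta=g-x^Tw^*$ its residual, and assume $E\{\zeta^2\|x\|^2\}<\infty$. Put $u(t)=w(t)-w^*$, $u_0=u(0)$ and $V(t)=E\{u(t)u(t)^T\}$, so that $\mathrm{EMSE}(t)=\operatorname{tr}\{RV(t)\}$. We work in an eigenbasis of $R$, where $S=\operatorname{diag}(\sigma_i)$ with $\sigma_i=\mu m_i$.

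The vector $u$ obeys the recursion (2) with the added input $\mu x(t-d)\zeta(t-d)$. If $E\{\zeta\mid x\}=0$, this input is uncorrelated with $(A_t-S)u(t-d)$. The derivation of (4) then gives, for small $|v|$,
$$\sum_{t\ge-d}V(t)v^{t+d}=(I-K[v])^{-1}\Big\{\Gamma(v)\circ\Big(u_0u_0^T+\frac{v^{d+1}Z}{1-v}\Big)\Big\}.\tag{17}$$
Here $\circ$ is the entrywise product, $Z=\mu^2E\{\zeta^2xx^T\}$, and
$$\Gamma(v)_{ij}=\sum_kh_{\sigma_i}(k)h_{\sigma_j}(k)v^k,\qquad K[v](X)=v^{d+1}\,\Gamma(v)\circ\mathcal C(X).$$
Note that $K[1/\lambda]=K_\lambda$.

**Theorem 3:** Under the assumptions of this section, let $E\{\zeta\mid x\}=0$ and $\Lambda<1$. Then there are a nonzero matrix $B\succeq0$, a constant $c_0$ and a number $0<\vartheta<\Lambda$ such that
$$\mathrm{EMSE}(t)=\mathrm{EMSE}(\infty)+(u_0^TBu_0+c_0)\,\Lambda^t+O(\vartheta^t).\tag{18}$$
In particular, for almost every $u_0$ the EMSE is eventually strictly monotone and its convergence ratio is $\Lambda$.

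*Proof.* Put $v_*=1/\Lambda$. Letting $\lambda\downarrow\Lambda$ in (14) shows that every $\varphi_\Lambda(\sigma_i)$ is finite. So every $\sigma_i$ is $\Lambda$-admissible, and $\Gamma$ is analytic in a disc of radius larger than $v_*$. By (I), (II) and continuity, $K=K_\Lambda$ has spectral radius exactly $1$.

By Lemma 1(c), all the numbers $G_{ij}=G_\Lambda(\sigma_i,\sigma_j)$ are positive. Hence
$$\langle X,X'\rangle=\sum_{i,j}X_{ij}X'_{ij}/G_{ij}\tag{19}$$
is an inner product on real symmetric matrices. Since $\langle KX,X'\rangle=\operatorname{tr}\{\mathcal C(X)X'\}$, the map $K$ is self-adjoint. Thus $\|K\|=1$.

We need a domination principle. If the maps $L_k$ preserve positive semidefiniteness and $|c_k|\le r_k$, then
$$\Big\|\Big(\sum_kc_kL_k\Big)^n\Big\|\le\text{const}\cdot\Big\|\Big(\sum_kr_kL_k\Big)^n\Big\|\quad\text{for all }n.\tag{20}$$
To see this, apply the power on the left to a semidefinite matrix and expand. Each term is a scalar times a semidefinite matrix, whose norm is bounded by a constant times its trace. Semidefinite matrices span the space, so (20) follows.

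For $|v|<v_*$, (20) gives $\|K[v]^n\|\le\text{const}\cdot(|v|/v_*)^n$. Therefore
$$\|(I-K[v])^{-1}\|\le\frac{\text{const}}{1-|v|/v_*}.\tag{21}$$

Now let $|v|=v_*$ with $v\ne v_*$. Since $d\ge1$, we have $H(0)=H(1)=I$, so the first two terms of $K[v]$ add up to $v^{d+1}(1+v)\,\mathcal C$. Choose $0<\varepsilon<\min G_{ij}$ with
$$|v^{d+1}(1+v)|\le v_*^{d+1}(1+v_*)-\varepsilon.$$
By (20), $\rho(K[v])\le\rho(K-\varepsilon\mathcal C)$. The map $K-\varepsilon\mathcal C$ is $K$ followed by entrywise multiplication by $1-\varepsilon/G_{ij}$. Its norm for (19) is therefore less than $1$.

Thus in a disc of radius slightly larger than $v_*$, the meromorphic function $(I-K[v])^{-1}$ can be singular only at $v_*$. By (21), the pole there is at most simple. The only other singularity of (17) is an at most simple pole at $1$. Taking coefficients gives (18), with a coefficient of $\Lambda^t$ that is affine in $u_0u_0^T$.

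The matrix $B$ does not depend on $Z$, and the case $Z=0$ shows that $B\succeq0$. If $B$ were zero, summing that case over a basis would give $\operatorname{tr}\{RO(t)\}=O(\vartheta^t)$, contrary to (3). ∎

So under this condition on the residual, the restriction $2\mu m_1<T_1$ of [1] can be removed altogether, for every input distribution. The inner product (19) also identifies the best input with a given correlation matrix.

**Corollary:** Let a DLMS filter with $R\succ0$ have $\Lambda<1$, and put $\varphi_i=\varphi_\Lambda(\mu m_i)$. Then
$$\sum_i\frac{\varphi_i}{1+\varphi_i}\le1.$$
Equality holds for the binary input whose coordinates in the eigenbasis are independent and uniform on $\{\pm\sqrt{m_i}\}$. At the same $\mu$, no input with correlation matrix $R$ converges faster than this binary input. For zero mean Gaussian input, all $\varphi_i<1$ and $\sum_i\varphi_i/(1-\varphi_i)=1$.

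*Proof.* Let $X=\operatorname{diag}(p_i/\sigma_i)$. Jensen's inequality and $\|K\|=1$ give
$$\Big(\sum p_i\Big)^2-\sum p_i^2\le E\{(\mu x^TXx)^2\}-\sum p_i^2=\langle KX,X\rangle\le\sum p_i^2/\varphi_i.$$
The choice $p_i=\varphi_i/(1+\varphi_i)$ yields $\sum p_i\le1$.

For the binary and Gaussian inputs, $K$ preserves diagonal matrices. It acts on them by
$$p_i\mapsto\varphi_i\Big(\sum_jp_j\mp p_i\Big),$$
with the minus sign in the binary case. Since $\rho(K)=\lim\|K^n(I)\|^{1/n}$, this restriction has spectral radius $1$. Its positive Perron vector gives the two equalities, and $\varphi_i<1$ in the Gaussian case.

Finally, let $\Lambda$ belong to an arbitrary input and take $\Lambda<\lambda<1$. Then $p_i=\varphi_\lambda(\sigma_i)/(1+\varphi_\lambda(\sigma_i))$ has $\sum p_i<1$. The map $K_\lambda$ of the binary input strictly decreases every coordinate of this vector. By (II), the ratio of the binary input is at most $\lambda$. ∎

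The condition $E\{\zeta\mid x\}=0$ removes a cross term proportional to $E\{u\}$. In [1] this term is discarded because it tends to zero. It may nevertheless dominate the transient.

**Example:** Let $x$ be standard Gaussian and $g=x_1^3-3x_1$, so that $w^*=0$ and $\zeta=g$. Fix $N$. We claim that for large $d$ and $\mu$ slightly above $T_1$ the filter is convergent, but $\mathrm{EMSE}(t)-\mathrm{EMSE}(\infty)$ changes sign infinitely often whenever $u_0$ has first coordinate $u_{01}\ne0$.

Here $\operatorname{tr}\mathcal C(X)=(N+1)\mu^2\operatorname{tr}X$ and $E\{\zeta\|x\|^2x\}=6e_1$. Put $\Gamma(v)=\sum_kh_\mu(k)^2v^k$. With the cross term kept, the generating function $\sum_t\mathrm{EMSE}(t)v^{t+d}$ is
$$\frac{\Gamma(v)}{1-(N+1)\mu^2v^{d+1}\Gamma(v)}\Big[\|u_0\|^2+\frac{v^{d+1}\operatorname{tr}Z}{1-v}-\frac{12\mu^2u_{01}v^{d+1}}{1-v+\mu v^{d+1}}\Big].\tag{22}$$

Take $\lambda=d/(d+1)$ and solve $s(\xi)=T_1$. As $d\to\infty$, $\cos\xi\to\sqrt e/2$ and $\eta\to\xi-\frac12\tan\xi>0$. Lemma 1 gives $\varphi_\lambda(T_1)=O(1/d)$. Fix $d$ so large that $(N+1)\varphi_\lambda(T_1)<1$. By continuity there is $\lambda'<d/(d+1)$ with $(N+1)\varphi_{\lambda'}(\mu)<1$ for all $\mu$ near $T_1$. Then $\Lambda\le\lambda'$, and the first factor of (22) is analytic in $|v|<1/\lambda'$ and nonzero near $(d+1)/d$.

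For $\mu$ slightly above $T_1$, the polynomial $1-v+\mu v^{d+1}$ has no positive zero, but it has a non-real pair of zeros near $(d+1)/d$. So (22) has non-real poles in that disc, while its only positive pole there is $v=1$. Subtract the pole at $1$. By Pringsheim's theorem, the coefficients of what remains cannot be eventually of one sign. This proves the claim.

## 6. CONCLUSION

With i.i.d. data, the best mean square convergence ratio of the algorithms (1) is $\lambda^*(N,d)$. No normalization, gain matrix or shaping of the input improves on plain DLMS with WB input. In the best time constant, each tap costs about one sample, and each unit of delay costs between one half and one.

When the delay is much longer than the filter, the fastest step for WB input lies just above $T_1$. This is about twice the value suggested by the small step analysis. The coefficients mean oscillates there, but the EMSE is eventually monotone from almost every initial point, provided the residual has zero conditional mean. The results do not cover the dependent input vectors of a tapped delay line.
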